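# One SWIG Suffices: A Complete Characterization of Counterfactual Independence under Single-World Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson and Robins showed that d-separation in a Single-World Intervention Graph (SWIG) is sound and complete for the counterfactuals that appear on that graph. We remove the restriction to one graph. For any DAG and any finite state spaces, we determine every conditional independence among counterfactuals that the FFRCISTG model implies, allowing any number of worlds, nested counterfactuals, and conditioning on specific values. Apart from statements true of every distribution, these are exactly the statements that consistency converts into a d-separation in a single SWIG, and they can be recognized in polynomial time. If a nontrivial statement cannot be placed on one SWIG, then for every positive factual distribution it fails under almost every compatible counterfactual distribution.

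The reduction to one world holds for any model that restricts only single-world distributions and contains a distribution of full support. We also give complete criteria for independence between counterfactual events and for identification of conditional counterfactual probabilities. The results extend to population-level exclusions and restricted interventions.

## 1 Introduction

Much of the value of a causal graph lies in its ability to tell us which independences a model implies. For factual variables, d-separation settles every such question. For counterfactual variables the problem is harder, because consistency links variables that belong to different worlds.

Richardson and Robins (2013), henceforth RR, solved the problem for variables that belong to one world. They worked with the Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) model of Robins (1986). Under that model the nodes of a SWIG obey its d-separation relations, and no other independence among those nodes is implied (RR, Proposition 11, Theorems 12 and 19, Corollary 20).

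### Completeness beyond a single graph

As RR point out, this completeness is relative to the variables on the graph. It does not cover statements that mix worlds. Some such statements do follow from the model, as RR show in their §4.2.3. Others do not, and in their §6.1 and §7.1.4 they refute three of them by separate constructions.

It is tempting to argue that a model which assumes no cross-world independence can imply none. That argument is invalid. Assumptions about different worlds involve common variables and can be combined, and in §2 we exhibit positive single-world distributions that force a cross-world independence.

Our main result, Theorem 7, decides all of these statements. Call a statement *vacuous* if it holds under every counterfactual distribution.

> The FFRCISTG model implies a non-vacuous independence statement if and only if the statement passes a simple check on its labels, which places it on one SWIG, and the corresponding d-separation holds in that SWIG.

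Thus nothing further can be learned about independence by combining several SWIGs, or by exploiting the fact that some variables are binary.

### What experiments leave open

A completeness theorem usually supplies one counterexample, or shows that counterexamples are generic. Either conclusion leaves room for special data under which the independence would follow. We exclude this for statements that fail the check on labels. For *every* positive factual distribution, almost every compatible member of the model violates all the non-vacuous ones at once. These members agree on the result of every intervention.

### Relation to earlier work

Graphs that contain several worlds were developed for the non-parametric structural equation model with independent errors (NPSEM-IE). They include the counterfactual graphs of Shpitser and Pearl (2007) and the ancestral multi-world networks of Correa and Bareinboim (2025), who give a soundness and completeness theorem for d-separation. These criteria rely on independent errors and are not sound for the larger FFRCISTG model.

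Rules of inference that need weaker assumptions are given by Malinsky et al. (2019), Shpitser et al. (2022) and Yang and Bareinboim (2025). The sufficiency half of our theorem is the familiar combination of d-separation with consistency, already used by RR. The necessity half is what is new.

The closest earlier result concerns identification. Shpitser and Tchetgen Tchetgen (2016) showed that the response to an edge intervention is identified under the FFRCISTG model exactly when the intervention is *node consistent*. Our check on labels adapts their condition to collections of counterfactuals and to conditioning events. Failure of identification does not by itself exclude an independence: under the NPSEM-IE for $A\to Y$, the pair $(Y(0),Y(1))$ is independent of $A$ although its distribution is not identified. The central step below shows that under single-world assumptions an implied independence forces identification.[1]

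[1] We use several standard devices. The parametrization by response functions follows Balke and Pearl (1994). The description of identified expectations by linear duality appears, for example, in Koch and Imai (2026). Arguments that a polynomial constraint fails almost everywhere follow Meek (1995); Fawkes and Evans (2023) apply one to counterfactual invariance.

## 2 Motivating Examples

### An independence that mentions two worlds

Consider the graph of RR's Figure 15, with edges $X_0\to Z\to X_1\to Y$, $Z\to Y$ and $Z\leftarrow H\to X_1$. RR show that the model implies

$$Y(x_0,x_1)\perp\!\!\!\perp X_1\mid Z,\ X_0=x_0. \tag{1}$$

In computing $Y(x_0,x_1)$, the equation for $Z$ receives the constant $x_0$. In computing $X_1$, it receives the natural value of $X_0$. The conditioning event makes these two inputs agree, so (1) is a statement about one world. We will show that agreement of this explicit kind is the only kind that matters.

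### Cancellation between worlds

Let $A\to Y$ with both variables binary, and let $W$ be an isolated vertex. Then

$$Y(0)+Y(1)+Y\equiv Y(1-A)\pmod 2.$$

The right side is independent of $W$ under the FFRCISTG model, as one sees by treating the two values of $A$ separately. Hence an expression that involves several worlds can obey an implied independence through cancellation. A completeness proof must show that such cancellations never yield an additional independence among the counterfactuals themselves.

### Single-world distributions that force a cross-world independence

Let $A_1\to M$ and $A_2\to N$, with binary treatments and with responses in $\{-1,1\}$. Write $M_i=M(a_1=i)$ and $N_j=N(a_2=j)$. The quantity

$$K=M_0(N_0+N_1)+M_1(N_0-N_1)$$

takes only the values $\pm2$.[2] Let $P$ be uniform on the configurations of $(A_1,A_2,M_0,M_1,N_0,N_1)$ with $K=2$. Under $P$, each single-world vector $(A_1,A_2,M_i,N_j)$ takes all sixteen values with positive probability, and $(M_0,M_1)$ is uniform.

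Suppose $Q$ has the same single-world distributions as $P$. Then $E_Q K=2$, so $K=2$ almost surely. It follows that, almost surely,

$$2M_0M_1=KM_0M_1=M_1(N_0+N_1)+M_0(N_0-N_1).$$

The expectation of the right side is fixed by the single-world distributions, as are the means of $M_0$ and $M_1$. So $(M_0,M_1)$ is uniform under $Q$, and $M_0\perp\!\!\!\perp M_1$ is forced. Here the single-world distributions rule out some response patterns. We will show that such restrictions on support are the only source of forced cross-world independence.

[2] This is the statistic of Clauser et al. (1969). For the geometry of the face $K=2$, see Bierhorst (2016).

### Overview

Section 3 defines the check on labels and states the main theorem. Section 4 treats events and identification. Section 5 covers the variants of the model in RR's §7 and §8, and Section 6 considers computation. Appendix A lists the facts about graphs that we use, and Appendix B proves the main results. We do not treat dynamic regimes or arbitrary functions of counterfactuals.

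## 3 Independence under the FFRCISTG model

### 3.1 Counterfactuals and the model

Let $\mathcal G$ be a DAG with vertex set $\mathbf V$, which includes any hidden variables. Each $V\in\mathbf V$ has a finite state space $\mathfrak X_V$ with at least two elements.

A *table* $\omega$ specifies a function $\omega_V:\mathfrak X_{\mathrm{pa}(V)}\to\mathfrak X_V$ for each $V$. Its entries $\omega_V(\mathbf u)$ are the one-step-ahead counterfactuals. A *counterfactual distribution* is a distribution on the set $\Omega$ of tables. A table is *constant* if each $\omega_V$ is a constant function.

**Definition 1 (Terms).** A *term of type $V$* is an expression $V[\mathbf s]$, where $\mathbf s=(s_W)_{W\in\mathrm{pa}(V)}$ and each argument $s_W$ is either a constant in $\mathfrak X_W$ or a term of type $W$. Its value at $\omega$ is obtained by applying $\omega_V$ to the values of its arguments.

For an assignment $\mathbf a$ to $\mathbf A\subseteq\mathbf V$, the counterfactual $V(\mathbf a)$ is the term with $s_W=a_W$ for $W\in\mathbf A$ and $s_W=W(\mathbf a)$ otherwise. This is RR's recursive substitution. The empty assignment gives the factual variables. Nested counterfactuals such as $Y(1,M(0))$ are also terms. We write $\mathbf D(\mathbf a)=(V(\mathbf a))_{V\in\mathbf D}$.

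**Definition 2.** The *FFRCISTG model* consists of the counterfactual distributions under which, for every $\mathbf w\in\mathfrak X_{\mathbf V}$, the components of $\mathbf V(\mathbf w)=(\omega_V(\mathbf w_{\mathrm{pa}(V)}))_{V\in\mathbf V}$ are mutually independent.

Proceeding through the vertices in topological order shows that

$$\{\mathbf V(\mathbf a)=\mathbf v\}=\{\mathbf V(\mathbf w)=\mathbf v\},\qquad\text{where }\mathbf w=(\mathbf a,\mathbf v_{\mathbf V\setminus\mathbf A}). \tag{2}$$

Let $\theta_V(\cdot\mid\mathbf u)$ be the distribution of $\omega_V(\mathbf u)$. Under the model, (2) gives the extended g-formula:

$$P(\mathbf V(\mathbf a)=\mathbf v)=\prod_{V\in\mathbf V}\theta_V\big(v_V\mid \mathbf a_{\mathrm{pa}(V)\cap\mathbf A},\ \mathbf v_{\mathrm{pa}(V)\setminus\mathbf A}\big). \tag{3}$$

For any counterfactual distribution $P$, let $\langle P\rangle$ be the set of distributions that give $\mathbf V(\mathbf a)$ the same law as $P$ does, for every $\mathbf a$. This set is a convex polytope. "Almost every" member of a polytope refers to Lebesgue measure on its affine hull.

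Let $\mathcal M_\theta$ be the set of FFRCISTG distributions with kernels $\theta$. By (3), $\mathcal M_\theta=\langle P_\theta\rangle$, where $P_\theta$ draws all entries of the table independently from these kernels. If $\theta$ is positive, then $P_\theta$ has full support on $\Omega$. In that case $\theta$ and the factual distribution determine each other, so $\mathcal M_\theta$ is the set of all members of the model with a given positive factual distribution.

### 3.2 Independence statements

A *context* $\mathcal C$ is a finite list of equations $T=t$, where $T$ is a term and $t$ is a value of its type. It defines an event $[\mathcal C]\subseteq\Omega$. We say that $\mathcal C$ *pins* $V$ if one of its left sides has type $V$. A *statement* has the form

$$\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z,\ \mathcal C, \tag{4}$$

where $\mathbf X,\mathbf Y,\mathbf Z$ are finite lists of terms. The lists may overlap, and $\mathbf Z$ and $\mathcal C$ may be empty. The statement holds under $P$ if $\mathbf X$ and $\mathbf Y$ are independent given each event $E_{\mathbf z}=[\mathcal C]\cap\{\mathbf Z=\mathbf z\}$ of positive probability.

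**Definition 3.** A value $\mathbf z$ is *live* if each of $\mathbf X$ and $\mathbf Y$ takes at least two values on $E_{\mathbf z}$. The statement is *vacuous* if no value is live.

A vacuous statement holds under every distribution. Conversely, if $\mathbf z$ is live, some two tables in $E_{\mathbf z}$ differ in both $\mathbf X$ and $\mathbf Y$. To find them, take two that differ in $\mathbf X$; if they agree in $\mathbf Y$, a third with another value of $\mathbf Y$ differs from one of them in both. Giving the two tables probability $1/2$ each violates (4). So Definition 3 agrees with the usage in §1.

We associate three sets of vertices with (4):

- $\mathbf D$ contains the types of the members of $\mathbf Z$ and the vertices pinned by $\mathcal C$;
- $\mathbf R$ contains the types of the members of $\mathbf X$, other than those in $\mathbf D$;
- $\mathbf S$ contains the types of the members of $\mathbf Y$, other than those in $\mathbf D$.

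### 3.3 Coherence

The *inputs at $W$* of a statement or context are the arguments $s_W$ that occur, at any depth, within its terms. The right side of an equation does not count as an input.

**Definition 4 (Coherence).** A statement or context is *coherent* if the following hold for every vertex $W$.

- **(C1)** All equations of type $W$ have the same right side, denoted $c_W$.
- **(C2)** At most one distinct constant is an input at $W$.
- **(C3)** If both a constant and a term are inputs at $W$, then $W$ is pinned and $c_W$ is that constant.

An assignment $\mathbf a$ to $\mathbf A$ *fits* the statement or context if (C1) holds and each input $s$ at each vertex $W$ satisfies the following:

- if $W\in\mathbf A$, then either $s=a_W$, or $s$ is a term and $W$ is pinned with $c_W=a_W$;
- if $W\notin\mathbf A$, then either $s$ is a term, or $W$ is pinned and $s=c_W$.

If some assignment fits, then (C1)–(C3) hold. Conversely, under coherence the assignment made up of all the constant inputs fits. We call it the *associated assignment*.

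**Proposition 5.** *Suppose $\mathbf a$ fits a statement with context $\mathcal C$, or fits $\mathcal C$ alone. Then*

$$[\mathcal C]=\{V(\mathbf a)=c_V\text{ for every pinned }V\},$$

*and on this event every term of type $V$ that occurs, at any depth, equals $V(\mathbf a)$.*

*Proof:* Fix a table in either event. We show in topological order that every occurring term of type $V$ equals $V(\mathbf a)$, and that $V(\mathbf a)=c_V$ if $V$ is pinned.

Let $V[\mathbf s]$ occur. By the inductive hypothesis and the definition of fit, $s_W$ has value $a_W$ when $W\in\mathbf A$ and value $W(\mathbf a)$ otherwise. Hence $V[\mathbf s]=V(\mathbf a)$. If $V$ is pinned, membership in either event now gives $V(\mathbf a)=c_V$. This completes the induction and shows that the table lies in both events. □

Consequently, when $\mathbf a$ fits, (4) is equivalent under every distribution to

$$\mathbf R(\mathbf a)\perp\!\!\!\perp\mathbf S(\mathbf a)\mid\mathbf D(\mathbf a)=\mathbf d\quad\text{for all }\mathbf d\text{ that agree with the pinned values}. \tag{5}$$

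In particular, a coherent statement is vacuous if $\mathbf R$ or $\mathbf S$ is empty. The converse needs only (C1).

**Lemma 6.** *Suppose (C1) holds and $\mathbf R,\mathbf S$ are nonempty. Then $[\mathcal C]$ contains a constant table, and $\mathbf Z(\omega)$ is live for every constant table $\omega\in[\mathcal C]$.*

*Proof:* At a constant table, every term of type $V$ takes the value of $\omega_V$. So a constant table lies in $[\mathcal C]$ exactly when $\omega_V\equiv c_V$ for each pinned $V$. Changing the constant at a vertex of $\mathbf R$ preserves $\mathcal C$ and $\mathbf Z$ but changes $\mathbf X$. The same applies to $\mathbf S$ and $\mathbf Y$. □

### 3.4 The completeness theorem

We say that $\mathbf D$ *separates* $\mathbf R$ and $\mathbf S$ in the SWIG $\mathcal G(\mathbf a)$ if $\mathbf R\cap\mathbf S=\emptyset$ and $\mathbf R(\mathbf a)$ is d-separated from $\mathbf S(\mathbf a)$ given $\mathbf D(\mathbf a)$; see Appendix A.

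**Theorem 7.**

(i) *The FFRCISTG model implies a non-vacuous statement (4) if and only if the statement is coherent and $\mathbf D$ separates $\mathbf R$ and $\mathbf S$ in $\mathcal G(\mathbf a)$. Here $\mathbf a$ is the associated assignment, or any other assignment that fits.*

(ii) *For every positive $\theta$, almost every member of $\mathcal M_\theta$ violates all non-vacuous incoherent statements.*

(iii) *For almost every $\theta$, almost every member of $\mathcal M_\theta$ satisfies exactly the vacuous statements and those described in* (i).

When all terms are nodes of one SWIG and the context is empty, the assignment defining that SWIG fits. Part (i) then reduces to RR's soundness and completeness results for the FFRCISTG model.

The necessity of coherence comes from a result that makes no independence assumptions.

**Theorem 8.** *Let $P$ be any distribution with full support on $\Omega$. Every non-vacuous incoherent statement fails under almost every member of $\langle P\rangle$.*

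A model defined by restrictions on single-world distributions contains $\langle P\rangle$ whenever it contains $P$. If it has one member of full support, it therefore implies no non-vacuous incoherent statement. This is so whether the restrictions are independences, parametric forms, or exact knowledge of every intervention distribution. The last example of §2 shows that full support cannot be weakened to positivity of the single-world distributions.

Both theorems are proved in Appendix B.

### 3.4.1 Examples

In (1), the inputs at $X_0$ are the constant $x_0$ and the term $X_0$, and the context pins $X_0$ to $x_0$. The only input at $X_1$ is $x_1$, and all remaining inputs are terms. So (1) is coherent. It is implied because $Z(x_0)$ is the only random neighbor of $Y(x_0,x_1)$ in the SWIG. If we condition on the variable $X_0$ instead of the event $X_0=x_0$, then (C3) fails.

The three statements that RR refute separately are handled as follows. Each is non-vacuous by Lemma 6.

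| Statement | Graph | Failure of coherence |
|---|---|---|
| $Y(z{=}1,m{=}0)\perp\!\!\!\perp M(z{=}0)\mid Z$ | complete DAG on $(Z,M,Y)$ | (C2) at $Z$ |
| $Y(z{=}1)\perp\!\!\!\perp Z\mid M$ | $M\leftarrow Z\to Y$ | (C3) at $Z$ |
| $Y(b{=}0,c{=}0)\perp\!\!\!\perp (B,C)$ | complete DAG on $(B,C,Y)$ | (C3) at $B$ |

By Theorem 7(ii), each has counterexamples with any prescribed positive factual distribution. If the edge $B\to C$ is deleted, the term $B$ ceases to be an input. The last statement then becomes coherent and is implied.

### 3.4.2 Countable state spaces

Theorem 7(i) remains true for countable state spaces. The proof of sufficiency is unchanged.

For necessity, take two tables that witness non-vacuity. Choose finite sets $\mathfrak X'_V$, each of size at least two, containing the constants and right sides in the statement and the values of all its subterms at these tables. The statement is non-vacuous over the smaller spaces. If it fails the criterion, it has an FFRCISTG counterexample $\omega'$ there.

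Extend this counterexample by $\omega_V(\mathbf u)=\omega'_V(\rho(\mathbf u))$, where $\rho$ retracts each $\mathfrak X_W$ onto $\mathfrak X'_W$. The new vector $\mathbf V(\mathbf w)$ is the old vector $\mathbf V(\rho(\mathbf w))$, so Definition 2 holds. The terms of the statement keep their values, so the statement still fails.

## 4 Counterfactual events

Some assumptions concern events rather than variables. For example, RR's necessary and sufficient condition for the g-formula, their (45), involves the indicator of a treatment value. We now give the criterion for events defined by contexts.

Write $\mathcal{AE}$ for the concatenation of contexts $\mathcal A$ and $\mathcal E$. Say that $\mathcal A$ is *undecided by* $\mathcal E$ if $\emptyset\ne[\mathcal{AE}]\ne[\mathcal E]$. A vertex is *free* in a context if it is unpinned and has a term among its inputs.

**Lemma 9.** *Suppose $\mathcal E$, $\mathcal{AE}$, $\mathcal{BE}$ and $\mathcal{ABE}$ are coherent. Let $\mathbf a$ be the assignment associated with $\mathcal{ABE}$. Form $\mathbf a^*$ by deleting from $\mathbf a$ each vertex that is free in at least one of $\mathcal E,\mathcal{AE},\mathcal{BE}$. Then $\mathbf a^*$ fits each of these three contexts.*

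*Proof:* Let $\mathcal K$ be one of the three. Its inputs and equations are among those of $\mathcal{ABE}$. If $W$ is not assigned by $\mathbf a$, all inputs at $W$ are terms, as required.

Suppose $W$ is assigned by $\mathbf a^*$. Any constant input at $W$ is $a_W$. If $\mathcal K$ has a term input at $W$, then it pins $W$, since $W$ is not free. The pinned value is $a_W$ by (C3) for $\mathcal{ABE}$.

Finally, suppose $W$ was deleted because it is free in $\mathcal K_0$. By (C3), $\mathcal{ABE}$ pins $W$ to $a_W$. We must show that $\mathcal K$ pins $W$ if it has a constant input there. By (C3), $\mathcal K_0$ has no such input, and hence neither does $\mathcal E$. By symmetry we may therefore take $\mathcal K=\mathcal{AE}$ and $\mathcal K_0\in\{\mathcal E,\mathcal{BE}\}$. If $\mathcal K_0=\mathcal E$, then $\mathcal K$ has both kinds of input and so pins $W$. If $\mathcal K_0=\mathcal{BE}$, the equation that pins $W$ in $\mathcal{ABE}$ must belong to $\mathcal A$. □

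**Theorem 10.** *Let $\mathcal A$ and $\mathcal B$ be undecided by $\mathcal E$. Let $\mathbf D$ be the vertices pinned by $\mathcal E$, and let $\mathbf R$ and $\mathbf S$ be the vertices outside $\mathbf D$ pinned by $\mathcal A$ and $\mathcal B$ respectively. The FFRCISTG model implies that $[\mathcal A]$ and $[\mathcal B]$ are independent given $[\mathcal E]$ if and only if the four contexts of Lemma 9 are coherent and $\mathbf D$ separates $\mathbf R$ and $\mathbf S$ in $\mathcal G(\mathbf a^*)$.*

The same method determines which conditional probabilities are identified.

**Theorem 11.** *Let $P$ have full support, and let $\mathcal A$ be undecided by $\mathcal E$. Then $Q([\mathcal A]\mid[\mathcal E])$ takes the same value for all $Q\in\langle P\rangle$ with $Q([\mathcal E])>0$ if and only if $\mathcal E$ and $\mathcal{AE}$ are coherent.*

Proofs are in Appendix B.4.

Taking $P=P_\theta$ gives a dichotomy for the FFRCISTG model. If the two contexts are coherent, Lemma 9 with $\mathcal B$ empty expresses the probability as a ratio of two margins of one extended g-formula. Otherwise it is identified at no positive distribution of $\mathbf V$.

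For example, in $A\to Y$ the probability $P(Y(0)=y\mid A=1)$ is of the first kind, and $P(Y(0)=y\mid A=1,Y=1)$ is of the second. In the complete mediation graph, $P(Y(1,M(0))=y)$ is of the second kind.

## 5 Population-level exclusions and restricted interventions

RR also consider models in which a missing edge excludes only a population-level effect, and models in which only some variables can be intervened on. We treat both at once.

Let $\mathbf I\subseteq\mathbf V$ be the variables that can be intervened on. Let $\overline{\mathcal G}$ be a DAG on $\mathbf V$ whose parent sets $\overline{\mathrm{pa}}(V)$ are contained in $\mathbf I$. We require, for every edge $W\to V$ of $\mathcal G$, that

$$W\in\overline{\mathrm{pa}}(V)\ \text{ if }W\in\mathbf I,\qquad \overline{\mathrm{pa}}(W)\subseteq\overline{\mathrm{pa}}(V)\ \text{ if }W\notin\mathbf I. \tag{6}$$

Tables, terms and coherence are now defined from $\overline{\mathcal G}$. For kernels $\theta$ on $\mathcal G$, let $\mathcal M_\theta$ be the set of distributions satisfying (3) for every assignment to $\mathbf I$. The model is the union of these sets.

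With $\mathbf I=\mathbf V$ and $\overline{\mathcal G}$ a supergraph of $\mathcal G$, this is, under positivity, the model of RR's §7. Alternatively, let $\overline{\mathrm{pa}}(V)$ contain the members of $\mathbf I\setminus\{V\}$ with a directed path to $V$ that has no intermediate vertex in $\mathbf I$. This gives the model of RR's §8, in the corrected form of Richardson and Robins (2023, Definition 7).

**Theorem 12.** *Theorems 7 and 10 hold for this model, with separation read from $\mathcal G(\mathbf a)$. Theorem 11 applies to $\mathcal M_\theta$ for every positive $\theta$.*

*Proof:* Theorems 8 and 11 do not involve a model, and we apply them to $\overline{\mathcal G}$. The proofs of Theorems 7 and 10 use only two further facts: (3) holds for the fitting assignment, and for positive $\theta$ we have $\mathcal M_\theta=\langle P\rangle$ for some $P$ of full support.

Vertices outside $\mathbf I$ have no children in $\overline{\mathcal G}$. Hence associated assignments involve only $\mathbf I$, and we restrict fitting assignments to $\mathbf I$ as well. For the same reason, $\mathbf V(\mathbf w)$ depends only on $\mathbf w_{\mathbf I}$. By (2), formula (3) therefore extends to every assignment to a subset of $\mathbf I$, and $\mathcal M_\theta=\langle P\rangle$ for each $P\in\mathcal M_\theta$.

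To construct a member of full support, generate the entries of the table in a topological order of $\mathcal G$. Given the earlier entries, draw $\omega_V(\mathbf u)$ from $\theta_V$, setting each $\mathcal G$-parent $W\in\mathbf I$ to $u_W$ and each other $\mathcal G$-parent $W$ to $\omega_W(\mathbf u_{\overline{\mathrm{pa}}(W)})$. This is well defined by (6), and every table has positive probability. For an assignment $\mathbf a$ to $\mathbf I$, the kernels used for the entries in $\mathbf V(\mathbf a)$ refer only to other entries in $\mathbf V(\mathbf a)$. Their joint law is therefore (3). □

## 6 The cost of deciding an independence

The dimension of the model can be doubly exponential in the number of vertices, but Theorem 7 never requires us to work with its distributions. We represent terms with shared subexpressions, so that $V(\mathbf a)$ has at most $|\mathbf V|$ distinct subterms.

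**Proposition 13.** *One can decide in polynomial time whether a statement is both non-vacuous and implied by the FFRCISTG model. Deciding implication with vacuous statements included is coNP-complete, even for binary variables, unnested counterfactuals and an empty context.*[3]

*Proof:* By Proposition 5, Lemma 6 and Theorem 7, the first property holds exactly when the statement is coherent, $\mathbf R$ and $\mathbf S$ are nonempty, and the separation holds. This takes one pass through the inputs and equations, followed by one d-separation test.

A statement is therefore not implied exactly when it fails this test and is non-vacuous. Non-vacuity is certified by two tables in $[\mathcal C]$ that agree in $\mathbf Z$ and differ in both $\mathbf X$ and $\mathbf Y$. Only the polynomially many entries consulted in evaluating the terms need be listed. So implication is in coNP.

For hardness, take a formula in conjunctive normal form in variables $A_1,\dots,A_n$, with no tautological clause. Let $\mathbf r_j$ be the assignment to the variables of clause $j$ that falsifies it. On the binary graph with edges $A_i\to F\to F'$, consider

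$$F\perp\!\!\!\perp F'\mid A_1,\dots,A_n,\ F(\mathbf r_1),\dots,F(\mathbf r_m).$$

If the formula is unsatisfiable, each value of $(A_1,\dots,A_n)$ extends some $\mathbf r_j$, and then $F=F(\mathbf r_j)$. The statement is vacuous.

If $\mathbf x$ satisfies the formula, set $(A_1,\dots,A_n)=\mathbf x$ and let $F'$ copy $F$. Let $\omega_F(\mathbf x)$ be a fair coin, and set all other entries of $\omega_F$ to zero. Only one entry is random, so this distribution is in the model. The conditioning variables are constant and $F'=F$ is not, so the statement fails. □

The computational difficulty thus lies entirely in recognizing statements that hold without any distributional assumption.

[3] Hardness is to be expected from the NP-hardness of satisfiability for counterfactual formulas (Halpern, 2000). The polynomial-time test and membership in coNP rest on Theorem 7.

## References

Balke, A. and J. Pearl (1994). Counterfactual probabilities: computational methods, bounds and applications. *Proceedings of UAI 10*, 46–54.

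Bierhorst, P. (2016). Geometric decompositions of Bell polytopes with practical applications. *J. Phys. A 49*, 215301.

Clauser, J. F., M. A. Horne, A. Shimony, and R. A. Holt (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett. 23*, 880–884.

Correa, J. D. and E. Bareinboim (2025). Counterfactual graphical models: constraints and inference. *Proceedings of ICML 42*, PMLR 267, 11245–11254.

Fawkes, J. and R. J. Evans (2023). Results on counterfactual invariance. arXiv:2307.08519.

Geiger, D., T. Verma, and J. Pearl (1990). Identifying independence in Bayesian networks. *Networks 20*, 507–534.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *J. Artificial Intelligence Research 12*, 317–337.

Koch, B. and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Malinsky, D., I. Shpitser, and T. S. Richardson (2019). A potential outcomes calculus for identifying conditional path-specific effects. *Proceedings of AISTATS 22*. arXiv:1903.03662.

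Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI 11*, 411–418.

Richardson, T. S. and J. M. Robins (2013). Single World Intervention Graphs (SWIGs): a unification of the counterfactual and graphical approaches to causality. Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Richardson, T. S. and J. M. Robins (2023). Potential outcome and decision theoretic foundations for statistical causality. *J. Causal Inference 11*. arXiv:2302.03899.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling 7*, 1393–1512.

Shpitser, I. and J. Pearl (2007). What counterfactuals can be tested. *Proceedings of UAI 23*. arXiv:1206.5294.

Shpitser, I., T. S. Richardson, and J. M. Robins (2022). Multivariate counterfactual systems and causal graphical models. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. arXiv:2008.06017.

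Shpitser, I. and E. Tchetgen Tchetgen (2016). Causal inference with a graphical hierarchy of interventions. *Ann. Statist. 44*, 2433–2466.

Yang, H. and E. Bareinboim (2025). A hierarchy of graphical models for counterfactual inferences. *Advances in Neural Information Processing Systems*.

## A Graphs

The SWIG $\mathcal G(\mathbf a)$ splits each vertex of $\mathbf A$ into a random half, which keeps the incoming edges, and a fixed half, which keeps the outgoing edges. For d-separation among random nodes the fixed halves may be deleted (RR, Proposition 14). We therefore identify $\mathcal G(\mathbf a)$ with the DAG on $\mathbf V(\mathbf a)$ obtained from $\mathcal G$ by removing the edges out of $\mathbf A$. As $\theta$ varies, (3) ranges over all distributions that factorize according to this DAG.

We use two published facts about a DAG and three disjoint sets of its vertices.

**Soundness** (Geiger et al., 1990). If the first two sets are d-separated given the third, they are conditionally independent under every distribution that factorizes according to the DAG. Moreover, d-separation can be tested in polynomial time.

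**Completeness** (Meek, 1995). If they are not d-separated, then for any finite state spaces of size at least two they are conditionally dependent under some distribution that factorizes according to the DAG.

## B Proofs of main results

Let $L$ be the linear span of the functions on $\Omega$ of the form $h(\mathbf V(\mathbf w))$, where $\mathbf w\in\mathfrak X_{\mathbf V}$ and $h$ is real-valued. By (2), $L$ contains every function of every $\mathbf V(\mathbf a)$. Proposition 5 therefore gives

$$\mathcal C\text{ coherent}\ \Longrightarrow\ 1_{[\mathcal C]}\in L. \tag{7}$$

For a signed measure $\nu$ on $\Omega$, write $\nu(\varphi)=\sum_\omega\varphi(\omega)\nu(\omega)$. Let $L^\perp$ be the space of signed measures that vanish on $L$. By finite-dimensional duality, $\varphi\in L$ if and only if $\nu(\varphi)=0$ for all $\nu\in L^\perp$.

Since $L$ contains the constants, $\langle P\rangle$ is the set of nonnegative members of $P+L^\perp$. If $P$ has full support, it contains a neighborhood of $P$ in that affine space.

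### B.1 The support lemma

The main combinatorial step is a strong converse to (7). It suffices that *some* member of $L$ have support $[\mathcal C]$, whatever its nonzero values may be.

For the induction we prove slightly more. Given an assignment $\mathbf b$ to a subset of $\mathbf V$, let $L_{\mathbf b}$ be the span of the functions $h(\mathbf V(\mathbf w))$ for which $\mathbf w$ extends $\mathbf b$. Call a context *$\mathbf b$-coherent* if it satisfies (C1)–(C3) after each $b_W$ is added to the inputs at $W$.

**Lemma 14.** *If $[\mathcal C]$ is nonempty and $[\mathcal C]=\{\varphi\ne0\}$ for some $\varphi\in L_{\mathbf b}$, then $\mathcal C$ is $\mathbf b$-coherent.*

*Proof:* We use induction on the number of vertices. The claim is trivial for the empty graph.

Let $V$ be a vertex without children. Write a table as $(\omega',\tau)$, where $\tau=\omega_V$ and $\omega'$ is a table for the graph $\mathcal G'$ with $V$ removed. Let $\mathbf b'$ be the restriction of $\mathbf b$ to $\mathcal G'$, and use $L'$ for the function spaces of $\mathcal G'$. The only possible input at $V$ is $b_V$, so (C2) and (C3) hold there.

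The context $\mathcal C$ consists of a context $\mathcal C'$ on $\mathcal G'$ together with equations

$$V[\mathbf s^i]=t_i,\qquad i=1,\dots,k,$$

whose arguments depend only on $\omega'$. If $k=0$, then for any fixed $\tau$ the function $\varphi(\cdot,\tau)$ lies in $L'_{\mathbf b'}$ and has support $[\mathcal C']$. The inductive hypothesis then gives the result. Assume from now on that $k\ge1$.

Grouping the summands of $\varphi$ according to $\mathbf u=\mathbf w_{\mathrm{pa}(V)}$ gives

$$\varphi(\omega',\tau)=\sum_{\mathbf u\in\mathfrak X_{\mathrm{pa}(V)}}\varphi_{\mathbf u}\big(\omega',\tau(\mathbf u)\big). \tag{8}$$

Here $\varphi_{\mathbf u}=0$ if $\mathbf u$ and $\mathbf b$ disagree at some vertex. Otherwise $\varphi_{\mathbf u}(\cdot,t)\in L'_{\mathbf b'\cup\mathbf u}$ for each $t$.

*Step 1: the equations of type $V$ all consult the same entry.* Take $(\omega',\tau)\in[\mathcal C]$, and suppose that $\mathbf s^i(\omega')\ne\mathbf s^j(\omega')$. Form $\tau_1$ by changing the value of $\tau$ at $\mathbf s^i(\omega')$, form $\tau_2$ by changing it at $\mathbf s^j(\omega')$, and form $\tau_{12}$ by making both changes. By (8),

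$$\varphi(\omega',\tau)=\varphi(\omega',\tau_1)+\varphi(\omega',\tau_2)-\varphi(\omega',\tau_{12}).$$

Each table on the right violates $\mathcal C$. So the right side is zero while the left side is not, a contradiction.

Thus all the $\mathbf s^i$ agree on $[\mathcal C]$. Since this event is nonempty, the $t_i$ have a common value $t$, which proves (C1) at $V$. Any $\omega'\in[\mathcal C']$ extends to a member of $[\mathcal C]$ by taking $\tau\equiv t$. Hence

$$\mathbf s^1=\dots=\mathbf s^k\quad\text{on }[\mathcal C']. \tag{9}$$

*Step 2: removing $V$.* Let $U$ be the nonempty set of values taken by $\mathbf s^1$ on $[\mathcal C']$, and fix $\mathbf u\in U$. By (9), every argument $s^i_W$ that is a constant equals $u_W$. Form a context $\mathcal C_{\mathbf u}$ on $\mathcal G'$ by adding to $\mathcal C'$ the equation $s^i_W=u_W$ for every argument $s^i_W$ that is a term. Then

$$[\mathcal C_{\mathbf u}]=[\mathcal C']\cap\{\mathbf s^1=\mathbf u\}\ne\emptyset.$$

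Choose $t'\ne t$. Let $\tau$ equal $t$ at $\mathbf u$ and $t'$ elsewhere, and let $\tau'\equiv t'$. The function $\varphi(\cdot,\tau)$ has support $[\mathcal C_{\mathbf u}]$, while $\varphi(\cdot,\tau')=0$. By (8),

$$\varphi(\cdot,\tau)=\varphi(\cdot,\tau)-\varphi(\cdot,\tau')=\varphi_{\mathbf u}(\cdot,t)-\varphi_{\mathbf u}(\cdot,t').$$

This function is nonzero, so $\mathbf u$ agrees with $\mathbf b$ and the function lies in $L'_{\mathbf b'\cup\mathbf u}$. By the inductive hypothesis, $\mathcal C_{\mathbf u}$ is $(\mathbf b'\cup\mathbf u)$-coherent. This holds for every $\mathbf u\in U$.

*Step 3: the conditions at $W\ne V$.* Condition (C1) holds because $\mathcal C_{\mathbf u}$ contains $\mathcal C'$.

Let $J$ be the inputs of $\mathcal C$ at $W$, with $\mathbf b$ added. Let $J_{\mathbf u}$ be the inputs of $\mathcal C_{\mathbf u}$ at $W$, with $\mathbf b'\cup\mathbf u$ added.

Suppose first that $W\notin\mathrm{pa}(V)$, or that all the $s^i_W$ are constants. Then $J=J_{\mathbf u}$, and the two contexts have the same equations of type $W$. So (C2) and (C3) are inherited.

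It remains to consider $W\in\mathrm{pa}(V)$ when some $s^i_W$ is a term. Every constant in $J$ belongs to $J_{\mathbf u}$, which also contains $u_W$. By (C2) for $\mathcal C_{\mathbf u}$,

$$\text{every constant in }J\text{ equals }u_W,\quad\text{for every }\mathbf u\in U. \tag{10}$$

This proves (C2).

If $\mathcal C$ pins $W$, then (C1) for $\mathcal C_{\mathbf u}$ gives $c_W=u_W$, and (C3) follows from (10).

If $\mathcal C$ does not pin $W$, then $[\mathcal C']$ contains constant tables with any prescribed value at $W$. The term $s^i_W$ takes that value at such a table. By (9), $u_W$ therefore ranges over all of $\mathfrak X_W$ as $\mathbf u$ ranges over $U$. Since $|\mathfrak X_W|\ge2$, (10) shows that $J$ contains no constant, and (C3) holds. □

### B.2 Independence forces identification

**Lemma 15.** *Let $P$ have full support, and let $\mathcal A$ and $\mathcal B$ be undecided by $\mathcal E$. Write $A,B,E$ for the corresponding events. If*

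$$Q(E)\,Q(A\cap B\cap E)=Q(A\cap E)\,Q(B\cap E) \tag{11}$$

*on a subset of $\langle P\rangle$ of positive measure, then $\mathcal E$, $\mathcal{AE}$, $\mathcal{BE}$ and $\mathcal{ABE}$ are coherent.*

*Proof:* Equation (11) is polynomial in $Q$, so it holds throughout $P+L^\perp$. Put $\alpha=P(A\mid E)$ and $\beta=P(B\mid E)$. Both lie strictly between zero and one. Define

$$f=1_E(1_A-\alpha),\qquad g=1_E(1_B-\beta).$$

Expanding shows that (11) is equivalent to

$$Q(E)\,Q(fg)=Q(f)\,Q(g).$$

We have $P(f)=P(g)=0$, and hence $P(fg)=0$. Substitute $Q=P+\lambda\nu$, with $\nu\in L^\perp$, and compare the coefficients of $\lambda$ and $\lambda^2$. This gives

$$\nu(fg)=0\quad\text{and}\quad\nu(f)\,\nu(g)=0\qquad\text{for all }\nu\in L^\perp.$$

The first identity says that $fg\in L$. A product of two linear forms vanishes identically only if one of them does, so $f\in L$ or $g\in L$. By symmetry, assume that $g\in L$. Then $1_Ag=fg+\alpha g$ is also in $L$.

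Because $1_B-\beta$ is nowhere zero, $g$ has support $E$ and $1_Ag$ has support $A\cap E$. Lemma 14, with $\mathbf b$ empty, shows that $\mathcal E$ and $\mathcal{AE}$ are coherent. By (7) their indicators lie in $L$. Therefore so do

$$1_{B\cap E}=g+\beta1_E\qquad\text{and}\qquad 1_{A\cap B\cap E}=1_Ag+\beta1_{A\cap E}.$$

Both events are nonempty, since $P(A\cap B\cap E)=\alpha\beta P(E)>0$. Lemma 14 now shows that $\mathcal{BE}$ and $\mathcal{ABE}$ are coherent. □

### B.3 Proofs of Theorems 8 and 7

*Proof of Theorem 8:* Suppose that a non-vacuous statement (4) holds on a subset of $\langle P\rangle$ of positive measure. We show that it is coherent.

For $\omega\in[\mathcal C]$, let $\mathcal C_\omega$ be the context consisting of $\mathcal C$ and the equations

$$\mathbf X=\mathbf X(\omega),\qquad\mathbf Y=\mathbf Y(\omega),\qquad\mathbf Z=\mathbf Z(\omega).$$

It has the same inputs as the statement. If $\mathbf Z(\omega)$ is live, the first two groups of equations are each undecided by the context $(\mathcal C,\ \mathbf Z=\mathbf Z(\omega))$. Lemma 15 thus gives

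$$\mathbf Z(\omega)\text{ live}\ \Longrightarrow\ \mathcal C_\omega\text{ coherent}. \tag{12}$$

Some value $\mathbf z$ is live, so (12) already shows that the statement satisfies (C1) and (C2).

Apply (C1) to $\mathcal C_\omega$ for each $\omega\in E_{\mathbf z}$. Any member of $\mathbf X$ whose type lies in $\mathbf D$ must agree at $\omega$ with a member of $\mathbf Z$, or a left side in $\mathcal C$, of that type. It is therefore constant on $E_{\mathbf z}$. Since $\mathbf X$ is not constant there, $\mathbf R$ is nonempty. Likewise $\mathbf S$ is nonempty. By Lemma 6 and (12), $\mathcal C_\omega$ is coherent for every constant table $\omega\in[\mathcal C]$.

Suppose the statement violates (C3) at $W$. Then its inputs at $W$ include a constant $a_W$ and a term, and $\mathcal C$ does not pin $W$ to $a_W$. Hence there is a constant table $\omega\in[\mathcal C]$ whose value at $W$ differs from $a_W$. Every equation of type $W$ in $\mathcal C_\omega$ has that value as its right side. So $\mathcal C_\omega$ violates (C3), a contradiction. □

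To handle conditioning on specific values, we record a consequence of Meek's theorem.

**Lemma 16.** *Let $\mathbf R,\mathbf S$ be nonempty subsets of $\mathbf V\setminus\mathbf D$ that $\mathbf D$ does not separate in $\mathcal G(\mathbf a)$, and fix $\mathbf v\in\mathfrak X_{\mathbf V}$. For almost every $\theta$, the events $\{\mathbf R(\mathbf a)=\mathbf v_{\mathbf R}\}$ and $\{\mathbf S(\mathbf a)=\mathbf v_{\mathbf S}\}$ are dependent given $\{\mathbf D(\mathbf a)=\mathbf v_{\mathbf D}\}$ under* (3).

*Proof:* For these events, the difference between the two sides of (11) is a polynomial in $\theta$. It suffices to find one $\theta$ at which it is nonzero.

If $\mathbf R\cap\mathbf S\ne\emptyset$, take uniform kernels. Otherwise the completeness result in Appendix A gives a factorizing distribution with dependence at some configuration $\mathbf v'$. Permuting the states of each variable preserves factorization and carries $\mathbf v'$ to $\mathbf v$. The resulting distribution has the form (3). □

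*Proof of Theorem 7:* There are finitely many terms, and hence finitely many statements up to repetition and ordering. For positive $\theta$ we have $\mathcal M_\theta=\langle P_\theta\rangle$ with $P_\theta$ of full support. Theorem 8 and a finite union of null sets give (ii). In particular, no non-vacuous incoherent statement is implied.

A non-vacuous coherent statement is equivalent to (5), with $\mathbf R$ and $\mathbf S$ nonempty. By (3), its truth depends only on $\theta$. If the separation holds, then (5) holds for every $\theta$ by soundness of d-separation. If not, apply Lemma 16 with a configuration $\mathbf v$ that agrees with the pinned values. For almost every $\theta$, the statement then fails throughout $\mathcal M_\theta$. This proves (i).

Discarding the finitely many exceptional null sets of kernels and applying (ii) proves (iii). □

### B.4 Proofs of Theorems 10 and 11

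*Proof of Theorem 10:* If the independence is implied, it holds throughout $\mathcal M_\theta$ for any positive $\theta$. Lemma 15 then shows that the four contexts are coherent.

Now assume that they are coherent. By (C1), some configuration $\mathbf v$ agrees with all the values pinned by $\mathcal{ABE}$. Lemma 9 and Proposition 5 give

$$\begin{aligned}
[\mathcal E]&=\{\mathbf D(\mathbf a^*)=\mathbf v_{\mathbf D}\},\\
[\mathcal{AE}]&=[\mathcal E]\cap\{\mathbf R(\mathbf a^*)=\mathbf v_{\mathbf R}\},\\
[\mathcal{BE}]&=[\mathcal E]\cap\{\mathbf S(\mathbf a^*)=\mathbf v_{\mathbf S}\}.
\end{aligned}$$

The sets $\mathbf R$ and $\mathbf S$ are nonempty because $\mathcal A$ and $\mathcal B$ are undecided. Separation is sufficient by (3) and soundness, and necessary by Lemma 16. □

*Proof of Theorem 11:* If both contexts are coherent, (7) shows that $Q([\mathcal E])$ and $Q([\mathcal{AE}])$ are constant on $\langle P\rangle$.

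Conversely, suppose the conditional probability is constant. Its value is $\alpha=P([\mathcal A]\mid[\mathcal E])\in(0,1)$. Put $f=1_{[\mathcal E]}(1_{[\mathcal A]}-\alpha)$. Then $Q(f)=0$ on a neighborhood of $P$ in $P+L^\perp$, so $f\in L$.

The support of $f$ is $[\mathcal E]$, and Lemma 14 shows that $\mathcal E$ is coherent. By (7), the function $1_{[\mathcal{AE}]}=f+\alpha1_{[\mathcal E]}$ lies in $L$. A second application of Lemma 14 shows that $\mathcal{AE}$ is coherent. □
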